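# Necessary Overparameterization of Mixture Discriminant Analysis under a Long Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Gaussians mixture discriminant analysis needs in order to learn the three-Gaussian long-tail model of Bolatov et al. (2023). In high dimension, the answer depends on the frequency $1-p$ of the rare subpopulation. Over a polynomially wide range of signal strengths, the maximum likelihood classifier is no better than a linear one if the long-tailed class receives fewer than about $1/(2(1-p))$ Gaussians. Above this sharp threshold it can interpolate the sample and also learn the tail, provided that the other class is overparameterized by a matching amount. We determine the phase diagram, and show that redundant components remain necessary when the true covariance is known.

## 1 Introduction

The classical advice for fitting a mixture is to use one component per subpopulation. Extra components increase the estimation error, so the best one expects of them is that they do no harm. Feldman's **long-tail theory** [8] suggests a more active role for surplus capacity: rare examples have to be fitted in order to generalize well.

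Bolatov et al. [1] illustrate that theory with three Gaussians on a line, one of them rare. They prove that **mixture discriminant analysis** (MDA) [11], with its centres tied to one parameter, outperforms linear discriminant analysis. They also experiment with $k_+$ free Gaussians for the positive class and $k_-$ for the negative class. These classifiers interpolate, and they can do better when $k_+\approx k_-$. The pattern is left unexplained.

This suggests a question that goes beyond whether such overfitting is harmless: *can the redundant Gaussians be necessary, and if so, how many does each class need?*

The closest guarantees for overspecified MDA are those of [2] and of Legg et al., as summarized there. They fit two components to a class consisting of one Gaussian and obtain excess error $O(\sqrt{d/n})$. Like the bounds of [1], they say nothing when the dimension $d$ exceeds the sample size $n$, and they show no benefit from redundancy. Dasgupta and Schulman [5] use more than the inverse of the smallest weight as their number of initial centres, but they prune the surplus.

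The mechanism we study has precedents. Distance-based classifiers are biased against small groups in high dimension [10], and the bias can be subtracted when the groups are known [3]. Splitting large classes into clusters is an established heuristic for rare classes [16], and subsampling large groups can provably help linear classifiers [4]. For comparable cluster sizes and the correct number of clusters, exact $k$-means recovers clusters at separations like those used below [7]. In our problem the rare group is a vanishing fraction of its class, and almost every fitted cluster is spurious.

In this paper, we first show that maximum likelihood cuts each class into blocks of equal size and gathers the rare examples into as few blocks as possible. We then find the sharp number of components needed to beat linear classifiers, and the range of $k_--k_+$ in which overfitting is benign.

## 2 Data Generating Model

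**Motivating Example.** A centre estimated from $s$ examples misses its target by a squared distance of about $d/s$. Suppose that a rare subpopulation has $m$ examples, and that $d/m$ is much larger than its squared distance to the opposite class. A new rare example is then closer to the well estimated wrong centre than to its own. Cutting the large subpopulations into pieces of size $m$ makes their estimates worse, but it makes all the errors equal, so they cancel. The issue is whether likelihood does this without being told which examples are rare.

**Notation.** We write $L=\ln n$. "W.h.p." means with probability tending to one over the training sample. The affine hull of a set of examples is called its *flat*.

**The Model.** We use the distribution $\mathcal D$ of [1], rescaled so that $\sigma=1$. An example is $\mathbf X=t\boldsymbol\mu+\mathbf Z$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_d)$ is independent of $t$.

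| Subpopulation | $t$ | Label | Probability |
|---|---|---|---|
| positive | $1$ | $+1$ | $1/2$ |
| head | $-1$ | $-1$ | $p/2$ |
| tail | $3$ | $-1$ | $(1-p)/2$ |

Here $p>1/2$. The learner sees $n$ independent labelled examples, $n_\pm$ in each class. If $e_t$ is the error of a classifier $h$ on subpopulation $t$, then

$$\operatorname{err}[h]=\tfrac12e_1+\tfrac p2e_{-1}+\tfrac{1-p}2e_3\ \ge\ \tfrac{1-p}2(e_{-1}+e_1+e_3).\tag{1}$$

**The Regime.** Put $\nu=\|\boldsymbol\mu\|$, and let $m=n(1-p)/2$ be the expected number of tail examples. All parameters depend on $n$. We assume throughout that

$$m\to\infty,\quad m=o(n),\quad n=o(d),\quad m^2L=O(d),\quad L=o(\nu^2),\quad \frac{\nu^2m}{d}\to\alpha\in[0,\infty).\tag{A}$$

The positive results also require

$$\sqrt{dL/m}+d/m^2+d/n=o(\nu^2).\tag{B}$$

The last two terms in (B) serve only to absorb rounding and fluctuations of the class sizes. If $\alpha>0$, then (A) implies (B).

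## 3 Classifiers

### 3.1 Linear Classifiers

The following form of the obstruction in [1] is our benchmark.

**Lemma 1.** *Every linear classifier has error at least $(1-p)/2$.*

*Proof.* For no $\mathbf z$ can a halfspace correctly label all three collinear points $-\boldsymbol\mu+\mathbf z$, $\boldsymbol\mu+\mathbf z$ and $3\boldsymbol\mu+\mathbf z$. Hence $e_{-1}+e_1+e_3\ge1$, and (1) applies. ∎

### 3.2 Maximum Likelihood MDA

To each class we fit a mixture $f_{\pm,\eta}$ of $k_\pm\le n_\pm$ Gaussians with free weights, means and covariances. To keep the likelihood bounded, we impose the usual floor $\boldsymbol\Sigma\succeq\eta\mathbf I$ [9]. We allow any maximizer, or any mixture attaining at least $1-\eta$ times the supremum of the likelihood. MDA predicts $+1$ where $f_{+,\eta}\ge f_{-,\eta}$. As in ridgeless regression, we remove the regularization by letting $\eta\to0$ for the given sample.

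For a block $B$ of examples, let $D_B(\mathbf x)$ be the squared distance from $\mathbf x$ to its flat. Let $V(B)$ be the product of the $|B|-1$ largest eigenvalues of $\sum_{i\in B}(\mathbf X_i-\bar{\mathbf X}_B)(\mathbf X_i-\bar{\mathbf X}_B)^\top$. Call a partition $\mathcal P$ *even* if its block sizes differ by at most one, and put

$$J(\mathcal P)=\sum_{B\in\mathcal P}|B|\ln V(B).$$

**Lemma 2.** *Let $n\le d$. Almost surely, $J$ has a unique minimizer $\mathcal P_\pm$ among the even partitions of class $\pm$ into $k_\pm$ blocks, and for every $\mathbf x$,*

$$\lim_{\eta\to0}\bigl(-2\eta\ln f_{\pm,\eta}(\mathbf x)\bigr)=D_\pm(\mathbf x):=\min_{B\in\mathcal P_\pm}D_B(\mathbf x).$$

*Proof.* See Appendix A.1. ∎

Outside a null set of ties, MDA therefore converges to the classifier $h_{k_+,k_-}$ that predicts $+1$ when $\Gamma:=D_--D_+\ge0$. Each training example lies on a flat of its own class and on no other fitted flat. Thus $h_{k_+,k_-}$ has **zero training error for every pair** $(k_+,k_-)$.

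**Remark 1.** The criterion $J$ is a singular version of that of Scott and Symons [14]. Small-variance limits [12] and nearest-flat rules [15] are also familiar. The important feature here is that likelihood itself forces equal block sizes.

Let $\phi_B$ be the fraction of tail examples in $B$.

**Lemma 3.** *Assume (B), and let $k_-(1-p)\to\lambda\in(0,\infty)$ and $\theta=\lambda-\lfloor\lambda\rfloor$. The fractions $(\phi_B)_{B\in\mathcal P_-}$, sorted in decreasing order, converge uniformly in probability to*

$$(\underbrace{1,\dots,1}_{\lfloor\lambda\rfloor},\theta,0,0,\dots).$$

*Proof.* See Appendix A.3. ∎

**Remark 2.** This is the main difficulty. The noise contribution to $J$ accumulates over all $k_-$ blocks, whereas the tail fills only boundedly many. A union bound over partitions is therefore too crude. We instead start from the partition that is optimal for the noise alone, in which the tail occupies random positions, and gather the tail by exchanges that are cheap on average.

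## 4 Performance Gap between Few and Many Gaussians

Define

$$\lambda_*=\frac{1-8\alpha}{2-8\alpha}\quad\text{if }\alpha<\tfrac18,\qquad\lambda_*=0\quad\text{otherwise}.$$

**Theorem 1.** *Fix $0<\lambda<\lambda_*$. W.h.p., simultaneously for all $k_+$ and all $k_-\le\lambda/(1-p)$,*

$$\operatorname{err}[h_{k_+,k_-}]\ge(1-o(1))\frac{1-p}2.$$

*Proof.* See Appendix A.4. ∎

To describe what happens with more components, let $\lambda>0$, $\theta=\lambda-\lfloor\lambda\rfloor$ and $a=16\alpha/\lambda$. With $x_+=\max(x,0)$, put

$$\delta_0=-\frac{(1-2\theta)^2}{1+a\theta(1-\theta)},\qquad\delta_1=1-\frac{4(1-\lambda)_+^2}{1+16\alpha(1-\lambda)_+}.$$

**Theorem 2.** *Assume (B). Suppose that $k_-(1-p)\to\lambda\in(0,\infty)$, that $k_+=\Theta(k_-)$, and that*

$$\frac{d\,(k_--k_+)}{2n\nu^2}\to\delta\in[-\infty,\infty].$$

*Then w.h.p.*

$$\operatorname{err}[h_{k_+,k_-}]=\begin{cases}O(n^{-2})&\text{if }\delta_0<\delta<\delta_1,\\[2pt] \frac{1-p}2+O(n^{-2})&\text{if }\max(\delta_0,\delta_1)<\delta<1,\\[2pt] \frac12+o(1)&\text{if }\delta<\delta_0\text{ or }\delta>1.\end{cases}$$

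*Proof.* See Appendix A.4. ∎

Since $1-p=2m/n$, the error in the first case is negligible compared with the linear benchmark. The two theorems meet at the same constant.

**Corollary 1.** *Assume (B). If $k_-(1-p)\to\lambda\in(\lambda_*,\infty)$, then some choice of $k_+$ gives error $O(n^{-2})$ w.h.p. If $\alpha=0$ and $\theta\ne1/2$, then $k_+=k_-$ is such a choice.*

*Proof.* If $\lambda\ge1$, then $\delta_0\le0<\delta_1$. If $\lambda<1$, then

$$\delta_1-\delta_0=1-\frac{3-4\lambda}{1+16\alpha(1-\lambda)},$$

which is positive exactly when $\lambda>\lambda_*$. Take $\delta$ slightly above $\delta_0$ and $k_+=k_--\lfloor2n\nu^2\delta/d\rfloor$. By (B), $n\nu^2/d\to\infty$, so this choice realizes $\delta$. Also $k_+(1-p)\to\lambda-4\alpha\delta>0$, so Theorem 2 applies. For the last claim, $\alpha=0$, $\lambda>1/2$ and $\theta\ne1/2$ give $\delta_0<0<\delta_1$. ∎

This is our main conclusion: *for $\alpha<1/8$, MDA needs asymptotically $\lambda_*/(1-p)$ Gaussians for a class that contains only two.*

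For example, take $n=d^{0.9}$, $m=d^{0.4}$ and $\nu^2=d^\gamma$ with $0.3<\gamma<0.6$. Every fit with $k_-\le0.24\sqrt d$, including the correctly specified one, is asymptotically no better than a linear classifier. The fit with $k_+=k_-=\lceil0.26\sqrt d\rceil$ has error $O(n^{-2})$.

**Weak Signal and Known Covariance.** One may suspect that (B) is wasteful, or that Theorem 1 only reflects the cost of estimating covariances. The next theorem addresses both points.

Call a mixture *spherical* if its components are $\mathcal N(\mathbf c_j,\mathbf I)$ with weights $N_j/n_\pm$, where

$$N_j=\sum_ir_{ij}>0,\qquad\mathbf c_j=\frac1{N_j}\sum_ir_{ij}\mathbf X_i.$$

Here $i$ ranges over the class, and the responsibilities $r_{ij}\ge0$ are arbitrary subject to $\sum_jr_{ij}=1$. This covers every EM iterate with the true covariance, and also the fit that is told the true subpopulations.

**Theorem 3.** *W.h.p. the error is at least $(1-o(1))(1-p)/2$ for all of the following classifiers:*

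1. *every $h_{k_+,k_-}$, if $\nu^2=o\bigl(\sqrt{d/(mL)}\bigr)$;*
2. *every spherical MDA with $k_\pm\le n$ and $\min(k_+,k_-)\le\lambda/(1-p)$, if $\alpha=0$ and $\lambda<1/4$ is fixed.*

*Proof.* See Appendix A.5. ∎

The first term of (B) is thus optimal up to a factor of $\ln n$. With known covariance, even the positive class, which is a single Gaussian, needs on the order of $1/(1-p)$ components.

## 5 Discussion on Benign Overfitting

All the classifiers $h_{k_+,k_-}$ fit every rare training example, yet their errors range from almost zero to one half. Fitting the tail is therefore not what separates success from failure. A successful classifier also overfits the common subpopulations by about as much as it must overfit the rare one. Its fitted distributions are singular to the true ones, so the total variation approach of [2] cannot detect its success.

Theorem 2 confines benign overfitting to a band $|k_+-k_-|=O(n\nu^2/d)$. This provides a mechanism for the diagonal pattern reported in [1]. The agreement is only qualitative, because that experiment uses EM with $n>d$.

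Our positive results concern global maximizers in the limit $\eta\to0$. We do not show that EM finds them, and we do not treat the boundary values of $\delta$. For spherical MDA we prove only the lower bound. The lower bounds concern MDA with free centres, and do not apply to learners that tie the centres together or correct the bias explicitly.

## 6 Conclusion

In a high-dimensional long-tailed mixture, the true number of components can be the wrong number to fit. Maximum likelihood MDA needs a number inversely proportional to the frequency of the tail, with a sharp constant, and the two classes must be matched. It would be interesting to know whether an efficient algorithm attains the same threshold.

## A Proofs

We use two standard bounds, each valid with probability at least $1-2e^{-x}$:

- **(C1)** $|\chi^2_r-r|\le2\sqrt{rx}+2x$ [13].
- **(C2)** For $r\le d$, the singular values of an $r\times d$ standard Gaussian matrix lie within $\sqrt r+\sqrt{2x}$ of $\sqrt d$ [6].

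Matrix norms and matrix error terms refer to the operator norm unless marked otherwise.

### A.1 Proof of Lemma 2

Almost surely the $n$ examples are affinely independent. Fix a class, to be fitted with $k$ components.

Each $e^{J(\mathcal P)}$ is a polynomial in the data. Given two distinct partitions, some pair $i,j$ shares a block in exactly one of them. Setting $\mathbf X_i=\mathbf X_j$, with the points otherwise generic, makes exactly one of the two polynomials vanish. The polynomials thus differ, and the minimizer is almost surely unique.

Consider a block $B$ with mean $\bar{\mathbf X}$ and empirical covariance $\mathbf C$. Let $\psi_1\ge\dots\ge\psi_r$ be the nonzero eigenvalues of $\mathbf C$, where $r=|B|-1$. Let $\boldsymbol\Sigma$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_d\ge\eta$. The log-likelihood of $\mathcal N(\mathbf c,\boldsymbol\Sigma)$ on $B$ is

$$-\frac{|B|}2\Bigl[d\ln2\pi+\sum_{j\le r}(1+\ln\psi_j)+(d-r)\ln\eta+\mathcal E_B\Bigr],$$

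where

$$\mathcal E_B=\sum_{j\le r}\Bigl(\ln\frac{\gamma_j}{\psi_j}+\frac{\psi_j}{\gamma_j}-1\Bigr)+\sum_{j>r}\ln\frac{\gamma_j}\eta+\Bigl(\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf C-\sum_{j\le r}\frac{\psi_j}{\gamma_j}\Bigr)+(\bar{\mathbf X}-\mathbf c)^\top\boldsymbol\Sigma^{-1}(\bar{\mathbf X}-\mathbf c).$$

All four terms are nonnegative, the third by von Neumann's trace inequality. For small $\eta$ they can vanish simultaneously.

Expand the mixture likelihood as a sum over assignments of examples to components. For small $\eta$, the term of an assignment with nonempty blocks $\mathcal P$ has supremum

$$K\,e^{-J(\mathcal P)/2}\eta^{-\kappa},\qquad\kappa=\tfrac12\sum_{B\in\mathcal P}|B|(d+1-|B|),\tag{2}$$

where $K>0$ depends only on $d$ and the block sizes. The exponent $\kappa$ is largest exactly for the even partitions into $k$ blocks.

Take any sequence $\eta\to0$. Pass to a subsequence on which the largest term of the fitted likelihood belongs to one fixed assignment, with partition $\mathcal P$. This term is at least a constant times $\eta^{-\max\kappa}$. Hence $\mathcal P$ is even with $k$ blocks, the weights are bounded below, and every $\mathcal E_B$ is bounded.

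It follows that $\gamma_j=\Theta(1)$ for $j\le r$, that $\gamma_j=\Theta(\eta)$ for $j>r$, and that $\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf C=O(1)$. Along a further subsequence, $\eta\boldsymbol\Sigma^{-1}$ tends to a positive semidefinite matrix $\mathbf N_B$ of rank $d-r$ with $\operatorname{tr}\mathbf N_B\mathbf C=0$. Its kernel is therefore the range of $\mathbf C$. The density $f_B$ of this component satisfies

$$-2\eta\ln f_B(\mathbf x)\to(\mathbf x-\bar{\mathbf X})^\top\mathbf N_B(\mathbf x-\bar{\mathbf X}).\tag{3}$$

By affine independence, this limit is positive at every example outside $B$. Every other assignment thus contains a factor $e^{-\Omega(1/\eta)}$, while its remaining factors are at most polynomial in $1/\eta$. So the likelihood is $1+o(1)$ times its largest term.

Comparing with (2) now shows that $\mathcal P$ minimizes $J$ and that $\mathcal E_B\to0$. Then $\gamma_j/\eta\to1$ for $j>r$, so $\mathbf N_B$ is an orthogonal projection and the limit in (3) is $D_B(\mathbf x)$. The resulting limit for the mixture does not depend on the subsequence, which proves the lemma. ∎

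### A.2 Distances to the fitted flats

Rotate so that $\boldsymbol\mu=(\nu,\mathbf 0)$. Write $\mathbf Z_i=(\zeta_i,\mathbf W_i)$ and $\xi_i=\nu t_i+\zeta_i$, so that $\mathbf X_i=(\xi_i,\mathbf W_i)$. Let $\mathbf Z$ and $\mathbf W$ be the matrices with these rows. A subscript $B$ denotes restriction to $B$.

Let $M$ be the number of tail examples. We have $M/m\to1$ in probability and $n_\pm=n/2+O_P(\sqrt n)$. Since $n=o(d)$, w.h.p.

$$\mathbf W\mathbf W^\top=d(\mathbf I+o(1)),\qquad\|\boldsymbol\zeta\|^2=o(d),\qquad\max_i|\zeta_i|=O(\sqrt L).\tag{4}$$

For a block $B$ within one class, let $\bar t_B$ be the mean of the $t_i$. It equals $1$ in the positive class and $4\phi_B-1$ in the negative class. Put

$$q_B=\frac{16\nu^2|B|\phi_B(1-\phi_B)}d\le(16\alpha+o(1))(1-\phi_B),\tag{5}$$

where the inequality uses $|B|\phi_B\le M$.

Let the columns of $\mathbf H$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^B$, and let $\boldsymbol\Pi=\mathbf H\mathbf H^\top$. Define

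$$Q_B(\mathbf y)=\mathbf y_B^\top\mathbf H(\mathbf H^\top\mathbf W_B\mathbf W_B^\top\mathbf H)^{-1}\mathbf H^\top\mathbf y_B,$$

with $Q_B=0$ for a singleton. Since $\|\nu\boldsymbol\Pi\mathbf t_B\|^2=dq_B$, (4) gives $Q_B(\boldsymbol\xi)=q_B+o(1)$ and $Q_B(\boldsymbol\zeta)=o(1)$, uniformly in $B$.

**Lemma 4.** *Put $b(s)=d/s-s$. W.h.p. the following holds for every family of at most $n$ blocks, each within one class. With probability $1-O(n^{-2})$ over a new noise vector $\mathbf z=(\zeta,\mathbf w)$, all blocks of the family and all $t\in\{-1,1,3\}$ satisfy*

$$D_B(t\boldsymbol\mu+\mathbf z)=R_B+\frac{(t-\bar t_B)^2\nu^2}{1+q_B}+o(\nu^2),\tag{6}$$

*where $R_B$ does not depend on $t$, and*

$$R_B=\|\mathbf w\|^2+b(|B|)+O\Bigl(\sqrt{(|B|+d/|B|)L}+L\Bigr).\tag{7}$$

*The error terms are uniform.*

*Proof.* Let $\bar{\mathbf W}$ be the mean of the $\mathbf W_i$ over $B$, and let $\mathbf P$ project onto the span of their differences. The flat of $B$ is

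$$\{(\bar\xi_B+\boldsymbol\beta^\top\mathbf u,\ \bar{\mathbf W}+\mathbf u):\mathbf u\in\operatorname{range}\mathbf P\}$$

for a vector $\boldsymbol\beta\in\operatorname{range}\mathbf P$ with $\|\boldsymbol\beta\|^2=Q_B(\boldsymbol\xi)=O(1)$. Minimizing over $\mathbf u$ gives

$$D_B=R_B+\frac{\bigl(\nu t+\zeta-\bar\xi_B-\boldsymbol\beta^\top(\mathbf w-\bar{\mathbf W})\bigr)^2}{1+Q_B(\boldsymbol\xi)},\qquad R_B=\|(\mathbf I-\mathbf P)(\mathbf w-\bar{\mathbf W})\|^2.$$

For fixed $B$, the mean $\bar{\mathbf W}$ is independent of $\mathbf P$. Hence $|B|\|\mathbf P\bar{\mathbf W}\|^2\sim\chi^2_{|B|-1}$ and $|B|\|(\mathbf I-\mathbf P)\bar{\mathbf W}\|^2\sim\chi^2_{d-|B|}$. Apply (C1) with $x=3|B|L$ and a union bound. W.h.p., for all $B$,

$$\|\mathbf P\bar{\mathbf W}\|^2=O(L),\qquad\|(\mathbf I-\mathbf P)\bar{\mathbf W}\|^2=d/|B|+O\bigl(\sqrt{dL/|B|}+L\bigr).$$

Now fix the sample and the family. With probability $1-O(n^{-2})$, all its blocks satisfy:

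- $|\zeta|+|\boldsymbol\beta^\top\mathbf w|=O(\sqrt L)$;
- $\|\mathbf P\mathbf w\|^2=|B|+O(\sqrt{|B|L}+L)$;
- $|\mathbf w^\top(\mathbf I-\mathbf P)\bar{\mathbf W}|=O(\sqrt L)\,\|(\mathbf I-\mathbf P)\bar{\mathbf W}\|$.

The numerator above is then $(\nu(t-\bar t_B)+O(\sqrt L))^2$, which gives (6). Expanding $R_B$ gives (7). ∎

### A.3 Proof of Lemma 3

Condition on the labels and on $M$. The set $T$ of tail indices is then a uniform $M$-subset of the negative indices, independent of $\mathbf Z$. Put

$$s=\lfloor n_-/k_-\rfloor,\qquad\rho=\sqrt{sL/d},\qquad A=16\nu^2s/d.$$

We may assume $s\sim m/\lambda$ and $M/s\to\lambda$. By (A) and (B),

$$A\to a,\qquad s\rho^2=O(1),\qquad\rho=o(A).\tag{8}$$

Let $V^0$ and $J^0$ denote $V$ and $J$ computed from the $\mathbf Z_i$ in place of the $\mathbf X_i$.

**Step 1: uniform estimates.** Let $\mathbf E=\mathbf Z\mathbf Z^\top/d-\mathbf I$, with principal submatrices $\mathbf E_B$. By (C2) and a union bound, w.h.p. all $i,j$ and all $B$ with $|B|\le2s+2$ satisfy

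$$\|\mathbf E_B\|=O(\rho),\qquad|E_{ij}|=O(\rho/\sqrt s),\qquad\mathbf W_B\mathbf W_B^\top=d(\mathbf I+O(\rho)).\tag{9}$$

Let $B,U$ be disjoint sets with sizes between $s/3$ and $s+1$. The squared lengths of the projections of the $\mathbf Z_j$, $j\in U$, onto the span of the $\mathbf Z_i$, $i\in B$, sum to a $\chi^2_{|B||U|}$ variable. By (9), this variable equals $(1+O(\rho))\,d\sum_{i\in B,j\in U}E_{ij}^2$. Using (C1) with $x=5sL$, we get w.h.p., for all such pairs,

$$\operatorname*{avg}_{i\in B,\,j\in U}E_{ij}^2=\frac{1+O(\rho+\sqrt{L/s}+L/s)}d=\frac1d+O\Bigl(\frac\rho{s^2}\Bigr).\tag{10}$$

The last equality uses $s^2L=O(d)$. Averaging over the splits of a block into two halves gives the same estimate for $\operatorname{avg}_{i\ne j\in B}E_{ij}^2$ when $|B|\in\{s,s+1\}$. These events do not involve $T$, and we condition on any $\mathbf Z$ satisfying them and (4).

**Step 2: the noise cost of a block and of an exchange.** For $|B|\in\{s,s+1\}$, define

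$$\ell(B)=\frac{|B|}s\ln\frac{V^0(B)}{d^{|B|-1}}-\sum_{i\in B}E_{ii}.$$

On even partitions, $J^0/s$ equals $\sum_B\ell(B)$ plus a constant. Expanding the logarithm and using (8)–(10),

$$\begin{aligned}\ln\frac{V^0(B)}{d^{|B|-1}}&=\ln\det(\mathbf I+\mathbf H^\top\mathbf E_B\mathbf H)\\&=\operatorname{tr}\mathbf E_B-\tfrac12\|\mathbf E_B\|_F^2+O(\rho+s\rho^3)=\operatorname{tr}\mathbf E_B-\frac{s^2}{2d}+O(\rho).\end{aligned}$$

The left side is $O(s\rho)$, so the factor $|B|/s$ contributes $O(\rho)$. Thus

$$\ell(B)=-\frac{s^2}{2d}+O(\rho).\tag{11}$$

We claim that for every $U$ of size $s$ disjoint from $B$,

$$\operatorname*{avg}_{i\in B,\,j\in U}\bigl[\ell((B\setminus\{i\})\cup\{j\})-\ell(B)\bigr]=O(\rho/s).\tag{12}$$

Put $F=B\setminus\{i\}$ and $r=|F|$. For $l\in\{i,j\}$, let $d\Delta_l$ be the squared distance from $\mathbf Z_l$ to the affine hull of $(\mathbf Z_f)_{f\in F}$. Then $V^0(F\cup\{l\})=V^0(F)\frac r{r+1}d\Delta_l$. The bracket in (12) is therefore

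$$\frac{|B|}s(\ln\Delta_j-\ln\Delta_i)-E_{jj}+E_{ii}.$$

Let $\mathbf e=(E_{fl})_{f\in F}$, so that $\|\mathbf e\|=O(\rho)$. Write the affine coefficients as $\mathbf 1/r+\mathbf u$ and minimize over $\mathbf u\perp\mathbf 1$. This gives

$$\Delta_l=1+\frac1r+E_{ll}-\frac{2\,\mathbf 1^\top\mathbf e}r+\frac{\mathbf 1^\top\mathbf E_F\mathbf 1}{r^2}-(1+O(\rho))\Bigl\|\boldsymbol\Pi\Bigl(\mathbf e-\frac{\mathbf E_F\mathbf 1}r\Bigr)\Bigr\|^2.$$

Here $\|\mathbf E_F\mathbf 1/r\|=O(\rho/\sqrt s)$. By (8), both $\rho^3$ and $\rho^2/\sqrt s$ are $O(\rho/s)$, and $\Delta_l-1-1/r=O(\rho/\sqrt s)$. Taking logarithms,

$$\ln\Delta_l-E_{ll}=\ln\Bigl(1+\frac1r\Bigr)-\frac{2\,\mathbf 1^\top\mathbf e}r+\frac{(\mathbf 1^\top\mathbf e)^2}r-\|\mathbf e\|^2+O(\rho/s).\tag{13}$$

We have $\mathbf 1^\top\mathbf e=(\mathbf E_{B\cup U}\mathbf 1_B)_l-E_{il}$ and $\|\mathbf E_{B\cup U}\mathbf 1_B\|^2=O(s\rho^2)$. For either choice of $l$, the average of $(\mathbf 1^\top\mathbf e)^2$ over $(i,j)$ is therefore $O(\rho^2)$. So the two terms of (13) containing $\mathbf 1^\top\mathbf e$ average to $O(\rho/s)$.

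By (10) and its within-block version, $\|\mathbf e\|^2$ averages to $r/d+O(\rho/s)$ for both choices of $l$, and the main terms cancel. Finally, $\ln\Delta_j-\ln\Delta_i=O(\rho)$, so the factor $|B|/s$ contributes $O(\rho/s)$. This proves (12).

**Step 3: gathering the tail.** Start from the even partition $\mathcal P^0$ that minimizes $J^0$. It does not depend on $T$. Declare $\lceil M/s\rceil+1=O(1)$ of its blocks to be a *reservoir*, which is possible since $k_-\to\infty$.

Reveal the elements of $T$ one at a time, in random order. Before each step, choose a set $U$ of $s$ unrevealed indices in the reservoir. If the newly revealed index $i$ lies in a block $B$ outside the reservoir, exchange it with a uniformly random $j\in U$.

Blocks outside the reservoir contain only unrevealed indices. Hence, given the past and $B$, the index $i$ is uniform on $B$. By (12), each step changes the sum of $\ell$ over these blocks by $O(\rho/s)$ in expectation. All $M$ steps change it by $O(\rho)$ in expectation.

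The reservoir now contains $T$. Cut it into blocks of the original sizes, filling them with tail examples first. By (11), this costs another $O(\rho)$. Call the resulting even partition $\mathcal P'$. The difference $J^0(\mathcal P')-J^0(\mathcal P^0)$ is nonnegative, so Markov's inequality gives

$$J^0(\mathcal P')=\min J^0+O_P(s\rho).\tag{14}$$

**Step 4: the cost of mixing head and tail.** By the matrix determinant lemma,

$$\frac{V(B)}{V^0(B)}=\frac{1+Q_B(\boldsymbol\xi)}{1+Q_B(\boldsymbol\zeta)}.$$

Put $\boldsymbol\tau=\nu\boldsymbol\Pi\mathbf t_B$. By (9),

$$d\bigl[Q_B(\boldsymbol\xi)-Q_B(\boldsymbol\zeta)\bigr]=(1+O(\rho))\|\boldsymbol\tau\|^2+2\boldsymbol\tau^\top\boldsymbol\zeta_B+O(\rho\|\boldsymbol\tau\|\|\boldsymbol\zeta_B\|).$$

Direct computation gives $\|\boldsymbol\tau\|_1=\|\boldsymbol\tau\|^2/(2\nu)$, and either $\boldsymbol\tau=\mathbf 0$ or $\|\boldsymbol\tau\|\ge\nu$. Also $\rho\|\boldsymbol\zeta_B\|=O(\sqrt L)$ by (4) and (8). Both cross terms are thus $O(\sqrt L/\nu)\|\boldsymbol\tau\|^2$. Uniformly in $B$,

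$$\frac{V(B)}{V^0(B)}=1+(1+o(1))A\phi_B(1-\phi_B).$$

Define $g(\phi)=a^{-1}\ln(1+a\phi(1-\phi))$, with $g(\phi)=\phi(1-\phi)$ if $a=0$. Uniformly over even partitions,

$$J(\mathcal P)=J^0(\mathcal P)+(1+o(1))\,sA\sum_{B\in\mathcal P}g(\phi_B).$$

For $\mathcal P'$ the last sum tends to $g(\theta)$. Now $J(\mathcal P_-)\le J(\mathcal P')$, together with (14) and $\rho=o(A)$, yields

$$\sum_{B\in\mathcal P_-}g(\phi_B)\le g(\theta)+o_P(1),\qquad\text{while}\quad\sum_{B\in\mathcal P_-}\phi_B\to\lambda.\tag{15}$$

**Step 5: identifying the limit.** It suffices to treat deterministic sorted sequences satisfying (15). Their $j$th entries are $O(1/j)$, so every subsequence has a further subsequence converging uniformly to some $(\phi_j)$. Put $u=\lambda-\sum_j\phi_j\ge0$. Since $g(x)/x\to1$ as $x\to0$, (15) implies

$$\sum_jg(\phi_j)+u\le g(\theta).\tag{16}$$

On $[0,1]$, the function $g$ is strictly concave, symmetric about $1/2$, and zero at the endpoints. Extend it with period one. Then $g(x+y)\le g(x)+g(y)$, strictly unless $x$ or $y$ is an integer. For $x,y\in(0,1)$ this follows from concavity when $x+y\le1$, and from the same fact for $1-x,1-y$ otherwise. Also $g(u)<u$ for $u>0$.

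Therefore $g(\theta)=g(\lambda)\le\sum_jg(\phi_j)+u$, strictly if $u>0$ or if two of the $\phi_j$ lie in $(0,1)$. By (16), neither occurs. This determines the limit. ∎

### A.4 Proofs of Theorems 1 and 2

**Theorem 1.** Every negative block has at least $(1-o(1))m/\lambda$ examples, so $\phi_B\le\lambda+o(1)$. By (6), moving from $\boldsymbol\mu+\mathbf z$ to $3\boldsymbol\mu+\mathbf z$ increases $D_B$ by $(4+o(1))\nu^2$ for a positive block. For a negative block the increase is

$$\Bigl(4\,\frac{3-4\phi_B}{1+q_B}+o(1)\Bigr)\nu^2.\tag{17}$$

By (5),

$$3-4\phi_B-(1+q_B)\ge(4-16\alpha)(\lambda_*-\phi_B)-o(1),$$

which is bounded below by a positive constant. Since $q_B=O(1)$, it follows that $\Gamma(3\boldsymbol\mu+\mathbf z)>\Gamma(\boldsymbol\mu+\mathbf z)$ with probability $1-O(n^{-2})$. On this event, at least one of the two points is misclassified. So $e_1+e_3\ge1-O(n^{-2})$, and (1) finishes the proof. The event of Lemma 4 is the same for all $(k_+,k_-)$. ∎

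**Theorem 2.** The blocks of class $\pm$ have size $n/(2k_\pm)+O_P(1+m/\sqrt n)$, which is of order $m$. In this range $|b'|=O(d/m^2)$. Since $d/(m\sqrt n)\le d/m^2+d/n$, (7) and (B) give

$$R_B=\|\mathbf w\|^2+b\Bigl(\frac n{2k_\pm}\Bigr)+o_P(\nu^2).$$

Moreover,

$$b\Bigl(\frac n{2k_-}\Bigr)-b\Bigl(\frac n{2k_+}\Bigr)=\frac{2d(k_--k_+)}n\bigl(1+O(m^2/d)\bigr).$$

By (6) and Lemma 3, outside a set of $\mathbf z$ of probability $O(n^{-2})$, we have uniformly

$$\frac{\Gamma(t\boldsymbol\mu+\mathbf z)}{4\nu^2}\to\delta+\min_\phi\frac{(t+1-4\phi)^2}{4(1+a\phi(1-\phi))}-\frac{(t-1)^2}4.$$

The minimum is over $\phi\in\{0,\theta\}$, together with $\phi=1$ if $\lambda\ge1$. For $t=1,-1,3$ the limits are $\delta-\delta_0$, $\delta-1$ and $\delta-\delta_1$, respectively.

Thus $e_1=O(n^{-2})$ if $\delta>\delta_0$, $e_{-1}=O(n^{-2})$ if $\delta<1$, and $e_3=O(n^{-2})$ if $\delta<\delta_1$. Under the reverse strict inequality, the corresponding error is $1-O(n^{-2})$. Substituting in (1) gives the three cases. ∎

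### A.5 Proof of Theorem 3

In both parts we show that $e_1+e_3\ge1-o(1)$ and apply (1).

**Part 1.** Here $\alpha=0$, so Theorem 1 covers $k_-\le1/(3(1-p))$. Otherwise, all negative blocks have at most $4m$ examples. By (6) and (17), with probability $1-o(1)$,

$$|\Gamma(3\boldsymbol\mu+\mathbf z)-\Gamma(\boldsymbol\mu+\mathbf z)|\le9\nu^2.$$

It therefore suffices to show that $\Pr[|\Gamma(\boldsymbol\mu+\mathbf z)|\le9\nu^2]\to0$.

By (4), each $B\in\mathcal P_-$ has a vector $\mathbf y_B$, with first coordinate zero, such that $\|\mathbf y_B\|^2\le5m/d$ and $\mathbf y_B^\top\mathbf X_i=\mathbb I[i\in B]$ for all $i\le n$. Translating $\mathbf x$ by $c\,\mathbf y_B$ lowers $D_B(\mathbf x)-\|\mathbf x\|^2$ by exactly $2c$. It leaves this quantity unchanged for every other fitted block.

Let $\Omega_B$ be the set of $\mathbf z$ for which:

- $B$ gives the unique nearest negative flat to $\boldsymbol\mu+\mathbf z$;
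- $|\Gamma(\boldsymbol\mu+\mathbf z)|\le9\nu^2$;
- $|\mathbf y_B^\top\mathbf z|\le3\sqrt L\|\mathbf y_B\|$.

Up to probability $o(1)$, these sets cover the event in question. Choose $N\to\infty$ so slowly that $N\nu^2\sqrt{mL/d}\to0$. The translates $\Omega_B+10j\nu^2\mathbf y_B$, for $B\in\mathcal P_-$ and $1\le j\le N$, are pairwise disjoint: the nearest flat identifies $B$, and the value of $\Gamma$ identifies $j$. Each translation changes the Gaussian density on $\Omega_B$ by a factor $1+o(1)$. Hence $\sum_B\Pr[\Omega_B]\le2/N\to0$.

**Part 2.** Let $\mathbf v_j=(r_{ij}/N_j)_i$, let $\bar t_j=\sum_iv_{ji}t_i$, and let $\boldsymbol\omega_j=\sum_iv_{ji}\mathbf W_i$. With probability $1-o(1)$ over $\mathbf z$, we have $|\zeta|=O(\sqrt L)$ and $|\mathbf w^\top\boldsymbol\omega_j|=O(\sqrt L)\|\boldsymbol\omega_j\|$ for all $j$. By (4) and $L=o(d/m)$,

$$\|t\boldsymbol\mu+\mathbf z-\mathbf c_j\|^2=\|\mathbf w\|^2+\Lambda_j+(t-\bar t_j)^2\nu^2+o(\nu^2),$$

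where $\Lambda_j=(1+o(1))d\|\mathbf v_j\|^2+o(d/m)$ does not depend on $t$.

The class with fewer components has a component $*$ with $N_*\ge(1-o(1))m/\lambda$. Its weight is at least $1/n$, and $\|\mathbf v_*\|^2\le1/N_*$.

Fix $c\in(\sqrt\lambda,1/2)$. Call a negative component *heavy* if $\mathbf v_j$ puts mass at least $c$ on the tail. By Cauchy–Schwarz, a heavy component has $\|\mathbf v_j\|^2\ge c^2/M$, so $\Lambda_j-\Lambda_*=\Omega(d/m)$. Let $f_\pm$ be the two fitted densities. Since $\nu^2+L=o(d/m)$, the heavy components together contribute $o(f_++f_-)$ at $3\boldsymbol\mu+\mathbf z$.

Moving from $\boldsymbol\mu+\mathbf z$ to $3\boldsymbol\mu+\mathbf z$ increases the squared distance to each positive centre by $(4+o(1))\nu^2$. For a negative component that is not heavy, the increase is at least $(12-16c-o(1))\nu^2$, and $12-16c>4$. So if $f_+\ge f_-$ at $\boldsymbol\mu+\mathbf z$, these components contribute $o(f_+)$ at $3\boldsymbol\mu+\mathbf z$. Then $f_-=o(f_++f_-)$ there, and $3\boldsymbol\mu+\mathbf z$ is misclassified. ∎
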